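# How Many Available Landmarks Does EL-Isomap Need? A Sharp Consistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extensive landmark Isomap (EL-Isomap) embeds each of $N$ data points from a patch of only $m$ among roughly $n$ landmarks. Existing stability bounds require the patch to be much wider than the errors of the estimated geodesic distances. We show that this is unnecessary, because the errors of a shortest-path metric cancel. On any closed manifold, for neighborhood graphs whose mean degree $k=N^{o(1)}$ stays above the percolation threshold, and for $m=o(n)$, EL-Isomap is consistent if and only if $kmN/n\to\infty$. In particular, $d+1$ available landmarks suffice in dimension $d$ whenever $n=o(N)$, even at bounded degree. We also identify the limit map and show that it opens loops along a cut locus.

## 1. Introduction

Isomap [1] estimates geodesic distances by shortest paths and embeds them by classical multidimensional scaling (MDS). L-Isomap [2] applies MDS to a set of landmarks and places the other points by trilateration. In the EL-Isomap of Liang, Qiao, and Xu [3], the landmarks lie in a central region, and each point uses a small patch of $m$ "available" landmarks. They report poor results for $m=5$, attribute them to degenerate patches, and leave the choice of $m$ to the user. We ask how small $m$ can be.

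Two lines of work bear on this question. The first is perturbation theory. It includes the first-order bounds of [3] and the nonasymptotic bounds of Arias-Castro, Javanmard, and Pelletier [4], in which the trilateration error is controlled by the distance error divided by the width of the landmark set. Brun et al. [5] had earlier proposed differentiating squared graph distances on a small patch to obtain normal coordinates.

The second line concerns sparse random graphs. De Lima and Valesin [6] prove quantitative shape and straightness theorems for geometric graphs in $\mathbb R^d$ with independent edge weights. Dubin, Gorski, and Michelen [7] prove Gromov–Hausdorff convergence of the hop distance on manifolds at every supercritical degree. The smallest patches are far narrower than these distance errors, so combining the two lines says nothing about them.

This paper makes three contributions. First, for shortest-path metrics with distortion $\varepsilon$, it improves the trilateration bound for a patch of radius $r$ from $\varepsilon/r$ to $\sqrt\varepsilon\log(1/r)$. Second, it gives a necessary and sufficient condition for consistency of EL-Isomap. Third, it determines what EL-Isomap computes on curved and loopy manifolds.

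Section 2 contains the deterministic theory, Section 3 the threshold, and Section 4 the loop case. Sections 5 and 6 discuss the scope and conclude.

## 2. From Perturbation Bounds to Error Cancellation

### 2.1. Motivation

Trilateration uses essentially only the differences between the distances from a point $x$ to the landmarks. A shortest path from $x$ to one landmark can be diverted near its end to reach another. The differences therefore depend mainly on the direction in which shortest paths arrive, and very little on the error accumulated along the way.

In first-passage percolation such differences lead to Busemann functions; see [8]. Our control of the arrival direction adapts the straightness argument of Newman [9] and Howard and Newman [10].

### 2.2. The Algorithm and Its Continuum Form

Let $M$ be a smooth closed connected submanifold of a Euclidean space, with dimension $d\ge2$ and volume 1. Write $|uv|$ for geodesic distance, $B(p,t)$ for closed geodesic balls, and $\omega_d$ for the volume of the Euclidean unit ball. The central region is a fixed ball $\Omega=B(x_0,\rho)$ with $2\rho<\operatorname{inj}M$.

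**Algorithm of EL-Isomap**

*Input.* A uniform Poisson sample on $M$ of mean size $N$; a radius $h$, giving mean degree $k=\omega_dNh^d$; numbers $n\le N$ and $m\ge d+1$.

*Step 1.* Join points at ambient distance at most $h$, weighting each edge by that distance. Let $V$ be the component of largest diameter in $M$, and $D$ its shortest-path metric. Mark each point independently with probability $n/N$. The landmark set $\Lambda$ consists of the marked points of $V\cap\Omega$.

*Step 2.* Apply classical MDS to $(\Lambda,D)$, obtaining $l:\Lambda\to\mathbb R^d$. For $x\in\Lambda$, put $Y(x)=l(x)$ and $p(x)=x$.

*Step 3.1.* For each other $x\in V$, draw $m$ landmarks independently and uniformly. The one $D$-nearest to $x$ is the *anchor* $p=p(x)$. The *patch* $y_1,\dots,y_m$ consists of the $m$ landmarks $D$-nearest to $p$, including $p$.

*Step 3.2.* Let $H$ be the centering matrix, $\Delta=(D(y_i,y_j)^2)$, and $B_m=-\frac12H\Delta H$. The columns of $W$ are the top $d$ unit eigenvectors of $B_m$, divided by the square roots of their eigenvalues. With $L'=[l(y_1)\cdots l(y_m)]$, $\delta_x=(D(x,y_i)^2)_i$, and $\bar\delta=\Delta\mathbf 1/m$, output

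$$Y(x)=L'\left(-\tfrac12WW^T(\delta_x-\bar\delta)+\mathbf 1/m\right).\tag{1}$$

This is formula (10) of [3]. Section 5 lists the differences between our model and their implementation.

Let $\nu$ be normalized volume on $\Omega$. Continuum MDS diagonalizes the doubly centered kernel $-\frac12|yz|^2$ on $L^2(\nu)$. Denote its largest eigenvalues by $a_1\ge a_2\ge\cdots$ and its orthonormal eigenfunctions by $\psi_i$. As in [3], we assume

$$a_d>\max(0,a_{d+1}).\tag{2}$$

This holds if $\Omega$ is flat or $\rho$ is small (Theorem 7). Put $\Phi=(\sqrt{a_i}\psi_i)_{i\le d}$ and $\Psi=(\psi_i/\sqrt{a_i})_{i\le d}$. Then

$$\Phi(y)=-\tfrac12\int|yz|^2\Psi(z)\,d\nu(z)+\text{const},\qquad d\Phi_p(\xi)=\int\langle\log_pz,\xi\rangle\Psi(z)\,d\nu(z).\tag{3}$$

Call $(p,x)$ *regular* if $x$ is outside the cut locus of $p$. Regular pairs form an open set of full measure containing $\Omega\times\Omega$, on which $|px|^2$ is smooth. Define

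$$F(p,x)=\Phi(p)+d\Phi_p(\log_px).$$

Theorem 2 shows that this is what (1) computes from accurate distances and a small patch. If $\Omega$ is flat, it is the true position of $x$, unrolled along the geodesic from $p$.

### 2.3. Stability of EL-Isomap

In this subsection, $D$ is the shortest-path metric of any connected, positively weighted graph on a finite set $V\subset M$ whose edges $uv$ satisfy $|uv|\le2h$. For $p\in M$ and radii $r<R$, set

$$E_p(t)=\max_{u,v\in V\cap B(p,t)}\big|D(u,v)-|uv|\big|,\qquad 
\beta=\frac rR+\frac{E_p(R)}r+\int_R^\infty\sqrt{\frac{E_p(t)}t}\,\frac{dt}t.$$

The global error $E_\infty=E_p(\operatorname{diam}M)$ is at most $C\beta^2$ when $R\le\operatorname{diam}M$.

**Theorem 1 (cancellation of errors).** *For each compact set $\mathcal K$ of regular pairs there is $C$ with the following property. If $C\max(r,h)\le R\le1/C$, $x\in V$, $(p,x)\in\mathcal K$, and $y,y'\in V\cap B(p,r)$, then*

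$$\big|D(x,y')-D(x,y)-(|xy'|-|xy|)\big|\le C\beta r.\tag{4}$$

*Proof.* (i) Enlarge $\mathcal K$ to a compact set of regular pairs containing neighborhoods of $\mathcal K$ and of the diagonal. For $(y,z)$ in this set, with $y\ne z$, write $e=e_y(z)=\log_yz/|yz|$. Let $f(\zeta)$ be the distance from $z$ to $\exp_y\zeta$. Since $f^2$ is smooth, the Hessian of $f$ is $O(1/|yz|)$ on $|\zeta|\le|yz|/C$.

In this range, the Gauss lemma gives $f(te)=|yz|-t$ and $\nabla f(te)=-e$. Taylor expansion at $te$ gives, for a unit vector $u$,

$$f(tu)\ge|yz|-t+\tfrac t2|u-e|^2-Ct^2|u-e|^2/|yz|.$$

Hence there is $\kappa\in(0,1/4)$ such that $0<|yz'|\le2\kappa|yz|$ implies

$$|yz'|+|z'z|-|yz|\ge\tfrac14|yz'|\,|e_y(z')-e_y(z)|^2.\tag{5}$$

(ii) If $x\in B(p,R)$, the left side of (4) is at most $2E_p(R)$. Otherwise put $t_j=\kappa^j|yx|$, and let $J\ge1$ be the first index with $t_J\le R/3$.

Follow a shortest path from $y$ to $z_0=x$. For $1\le j\le J$, let $z_j$ be its first vertex with $|yz_j|\ge t_j$. Then $|yz_j|\le2t_j$. The points $y,z_{j+1},z_j$ occur in this order on the path and lie in $B(p,3t_j)$. By (5),

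$$|e_y(z_{j+1})-e_y(z_j)|^2\le12E_p(3t_j)/t_{j+1}.$$

Since $E_p$ is nondecreasing and $3t_j>R$ for $j<J$, summing the square roots gives $|e_y(z_J)-e_y(x)|\le C\beta$.

(iii) Divert the path at $z_J$. Using the Hessian bound for both $z_J$ and $x$,

$$\begin{aligned}
D(x,y')-D(x,y)&\le D(z_J,y')-D(z_J,y)\\
&\le-\langle e_y(z_J),\log_yy'\rangle+Cr^2/R+2E_p(R)\\
&\le|xy'|-|xy|+C\beta r.
\end{aligned}$$

Exchanging $y$ and $y'$ gives (4). □

Suppose $E_p(t)\le\varepsilon t$, with $\varepsilon$ small and $Ch\le r/\sqrt\varepsilon\le1/C$. Taking $R=r/\sqrt\varepsilon$ gives $\beta=O(\sqrt\varepsilon\log(1/r))$.

This order cannot be improved. Let $r\le\varepsilon^2$, $\sqrt\varepsilon\log(1/r)\le1$, and $s=24r/\varepsilon$. In the complex plane, take the curve equal to $t$ on $[0,s]$ and to $te^{i\sqrt\varepsilon\log(t/s)}$ on $[s,1]$. Call its final point $x$. Its arcs are at most $1+\varepsilon/2$ times their chords.

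Make travel along this curve cheaper by the factor $1+\varepsilon$. Shortest paths to $x$ from $s/2\pm ir$ join the curve once and stay on it. Comparison with joining at $s/2$ shows that they join within arc length $12r/\varepsilon$ of that point, hence on the straight part. The two paths thus have equal cost, whereas the true distances differ by order $r\sqrt\varepsilon\log(1/r)$. Finite graphs approximate this example arbitrarily well.

**Theorem 2 (stability with a small patch).** *In the situation of Theorem 1, let the empirical measure $\nu_\Lambda$ of $\Lambda\subset V\cap\Omega$ be within 2-Wasserstein distance $\eta$ of $\nu$. If $\eta+E_\infty$ is small, there is an orthogonal matrix $Q$, depending only on $\Lambda$ and $D$, with*

$$\max_\Lambda|Ql-\Phi|\le C(\eta+E_\infty).\tag{6}$$

*Suppose also that $p\in\Lambda$, that the patch lies in $B(p,r)$, and that the vectors $\xi_i=\log_py_i$ have covariance at least $w^2r^2I$. Then, for $C=C(\mathcal K,w)$ and $\beta+\eta\le1/C$,*

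$$|QY(x)-F(p,x)|\le C(\beta+\eta).$$

*Proof.* (i) Choose $\sigma:\Omega\to\Lambda$ pushing $\nu$ to $\nu_\Lambda$, with mean squared displacement at most $2\eta^2$. The doubly centered kernel $-\frac12D(\sigma y,\sigma z)^2$ represents Step 2 on $L^2(\nu)$. It is within $C(\eta+E_\infty)$ of the continuum kernel in Hilbert–Schmidt norm.

By (2) and the Davis–Kahan theorem [11], there is an orthogonal $Q$ such that the discrete analogue $\Psi_\Lambda$ of $\Psi$, rotated by $Q$, satisfies

$$\|\Psi_\Lambda\circ\sigma-\Psi\|_{L^2(\nu)}\le C(\eta+E_\infty).$$

The eigenvector equation reads

$$Ql(y)=-\tfrac12\int D(y,z)^2\Psi_\Lambda(z)\,d\nu_\Lambda(z)+\text{const}.\tag{7}$$

The constants in (3) and (7) make the means zero, so (6) follows.

(ii) We may assume $\Omega\times\Omega\subset\mathcal K$. Theorem 1 and $r+E_\infty\le C\beta$ give, for $z\in\Lambda\cup\{x\}$,

$$D(z,y_i)^2-D(z,p)^2=-2\langle\log_pz,\xi_i\rangle+O(\beta r).$$

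Put $Z=[\xi_1\cdots\xi_m]H$. The entries of $\bar\delta$ are $O(r^2)$. Using (3) and (7), we obtain in operator norm

$$-\tfrac12H(\delta_x-\bar\delta)=Z^T\log_px+O(\beta r\sqrt m),\qquad 
QL'H=d\Phi_pZ+O((\beta+\eta)r\sqrt m).$$

(iii) Since $D(y_i,y_j)=|\xi_i-\xi_j|+O(\beta r)$, we have $B_m=Z^TZ+O(\beta mr^2)$. The $d$ nonzero eigenvalues of $Z^TZ$ lie in $[w^2mr^2,mr^2]$. Therefore

$$WW^T=(Z^TZ)^++O(\beta/(mr^2)),$$

where $+$ denotes the pseudoinverse. Substitute these estimates in (1), and use $HW=W$, $Z(Z^TZ)^+Z^T=I$, and (6). □

## 3. The Threshold for Landmark Selection

Let $k_c$ be the critical mean degree for continuum percolation in $\mathbb R^d$. From now on, $N\to\infty$ and

$$k_c<k_0\le k\le N^{o(1)},\qquad m/n\to0,$$

with $k_0$ fixed. Constants $c,C>0$ do not depend on $N$.

### 3.1. Graph Distances at All Scales

Theorem 1 calls for relative errors whose square roots are summable over scales. To obtain them we use Penrose's uniqueness theorem [12, Proposition 10.13], in the form given in [7, Lemma 13].

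**Theorem 3 (local uniqueness [7, 12]).** *Fix $k_1>k_c$ and an increasing function $\phi_s\le s$. Take a Poisson process on $[-s,s]^d$ of intensity at least $k_1/\omega_d$. Join points at distance at most 1 in a metric lying between half the Euclidean metric and the Euclidean metric. With probability at least $1-Cs^de^{-c\phi_s}$, exactly one component has Euclidean diameter at least $\phi_s$. The constants depend only on $d$ and $k_1$.*

We also use Talagrand's inequality [13]. Let $f$ be a function of independent coordinates. Suppose that each $\omega$ admits weights $c_i\ge0$ with $\sum c_i^2\le v$ and

$$f(\omega')\le f(\omega)+\sum_{i:\,\omega_i\ne\omega_i'}c_i\quad\text{for all }\omega'.$$

Then $\mathbb P(|f-\operatorname{Med}f|>t)\le4e^{-t^2/(4v)}$.

The next proof borrows the device of expensive auxiliary edges from Garet and Marchand [14], also used in [6], and the use of isotropy from [10].

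**Theorem 4 (accuracy of graph distances).** *There are $\alpha=\alpha(d)\in(0,1/4)$ and a deterministic $\tau=\tau(k)\in[1,C]$ such that the following holds with $D$ replaced by $D/\tau$. For $p\in M$ and $2h\le R\le\operatorname{diam}M$, with probability at least $1-Ce^{-c\log^2(R/h)}$,*

$$E_p(t)\le Ct(h/t)^\alpha\ \text{ for all }t\ge R,\qquad |V\cap B(p,R)|\ge cNR^d.\tag{8}$$

*Moreover, $|V|\asymp N$ and $|\Lambda|\asymp n$ with probability tending to one. The empirical measure of $V$ converges weakly in probability to volume, and $W_2(\nu_\Lambda,\nu)=O_P(n^{-c(d)})$.*

*Proof.* Dilate $M$ by $L=1/h$, so that the connection radius is 1 and $k=L^{o(1)}$. Partition $M$ into cells of diameter at most 1 and volume at least $c$.

Normal coordinates on a ball of radius $s$ distort lengths and volumes by $1+O(s^2/L^2)$. For $1\le s\le2L^{1/(d+2)}$, the graph in this ball can therefore be coupled with the graph of mean degree $k$ in $\mathbb R^d$. Vertices and edges agree except with probability

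$$Ck^2s^{d+2}/L^2\le L^{-1/2}.\tag{9}$$

Until step (v), $R$ is a large power of two, $\ell=\log^2R$, and $K=\ell^{d+1}$. Estimate (10) and steps (ii) and (iii) apply both to $M$ and to $\mathbb R^d$.

(i) *Connectivity.* Call a vertex *long* if it is connected to a vertex at distance at least $\ell$. Around a point $z$, use normal coordinates enlarged by a fixed factor slightly above 1. Apply Theorem 3 with $(s,\phi_s)$ equal to $(10\ell,3\ell)$, $(10\ell,\ell/(10d))$, and $(\ell/(2d),\ell/(10d))$.

A union bound over a net gives an event $U_R$, of probability at least $1-Ce^{-c\ell}$, on which the following holds for all $z\in B(p,R^2)$. The ball $B(z,\ell)$ contains a long vertex, and all long vertices in $B(z,5\ell)$ are connected within $B(z,C\ell)$.

Alternate vertices of a path with fewest edges are 1-separated, so these connections have length $O(\ell^d)$. Chaining along a geodesic gives

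$$D(u,v)\le C\ell^{d-1}(\ell+|uv|)\quad\text{for long }u,v\in B(p,R^2/3).\tag{10}$$

On $M$, suppose that $U_{R'}$ holds for all powers of two from $R$ to the first one exceeding $\operatorname{diam}M$. At the top scale, the long vertices are exactly $V$. At each lower scale, (10) connects the long vertices in $B(p,R')$ to a vertex that is long at scale $2R'$. By downward induction, the long vertices in $B(p,R)$ are exactly $V\cap B(p,R)$.

(ii) *An auxiliary metric.* A *chain* is a sequence of arbitrary points with ambient steps of length at most 1. A step between two data points costs its length, and any other step costs $K$. Let $T(x,y)$ be the least cost of a chain from $x$ to $y$. Then $T(x,y)\le K(|xy|+1)$, so optimal chains between points of $B(p,R)$ stay in $B(p,R^2/3)$.

On $U_R$, we claim that $T=D$ on the long vertices of $B(p,R)$. Split an optimal chain at its long vertices, and suppose that a piece from $u$ to $v$ has $j\ge1$ expensive steps. Each run of graph edges in this piece contains a vertex that is not long, so it has diameter at most $2\ell$. Hence $|uv|\le Cj\ell$, and (10) gives $D(u,v)\le Cj\ell^d<jK$. This contradicts optimality.

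(iii) *Concentration.* If two nonconsecutive points of a chain are within ambient distance 1, joining them directly does not increase the cost. Thus some optimal chain between points of $B(p,R)$ has $O(KR)$ points, at most two in each cell. Changing the data in a cell that it visits raises its cost by at most $4K$.

Talagrand's inequality therefore applies with $v=CK^3R$. Moving an endpoint by 1 changes $T$ by at most $K$. A union bound over a net gives, with probability at least $1-Ce^{-c\ell}$,

$$\sup_{x,y\in B(p,R)}|T(x,y)-\operatorname{Med}T(x,y)|\le R^{3/4}.\tag{11}$$

(iv) *The median in flat space.* In $\mathbb R^d$, the lower median is a function $f_R(|x-y|)$. For $s,t\ge0$ with $s+t\le R/4$,

$$f_R(s+t)=f_R(s)+f_R(t)+O(R^{3/4}),\qquad f_{2R}(t)=f_R(t)+O(R^{3/4}).\tag{12}$$

To prove these deterministic relations, fix a configuration in which $U_R$, $U_{2R}$, and (11) at both scales hold. The triangle inequality gives the upper bound in the first relation. For the lower bound, an optimal chain from $0$ to $y$, with $|y|=s+t$, visits a point $z$ with $|z|\in[s,s+1]$, and then a point $z'$ with $|z'-y|\in[t-1,t]$. Its cost is at least $T(0,z)+T(z',y)$. For the second relation, move both endpoints to nearby vertices that are long at both scales. There both auxiliary metrics equal $D$.

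By (12), $f_R(R/4)/(R/4)$ converges along powers of two to some $\tau(k)\in[1,C]$, with error $O(R^{-1/4})$.

Let $g(t)=f_R(t)-\tau t$ and $g^*=\sup_{[0,R/4]}|g|$. Doubling $t$ in (12) gives $|g(t)|\le g^*/2+O(R^{3/4})$ on $[0,R/8]$. Replacing $t$ by $R/4-t$ extends this bound to $[0,R/4]$. Hence $g^*=O(R^{3/4})$.

(v) *Transfer to $M$.* Let $a=1/(2d+4)$ and $R\le L^a$. With positive probability, the coupling (9) succeeds on $B(p,2R^2)$, while $U_R$ and (11) hold in both models.

Move $x,y\in B(p,R/10)$ to nearby long vertices. By (10), these are connected to distance $R/2$, so they are long in both models. Their shortest paths stay in the coupled ball, and the two path lengths differ by $O(KR^5/L^2)=O(1)$. Consequently, $\operatorname{Med}T(x,y)=\tau|xy|+O(R^{3/4})$ on $M$. By (i)–(iii), with probability at least $1-Ce^{-c\ell}$,

$$D(u,v)=\tau|uv|+O(R^{3/4})\quad\text{on }V\cap B(p,R/10).\tag{13}$$

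For $R\asymp L^a$, a union bound makes (13) hold around all points of a 1-net of $M$, except with probability $Ce^{-c\log^2L}$. On this event $V$ is also $\ell$-dense. Divide a geodesic, or a shortest graph path, into pieces with displacement about $R/100$. This gives, respectively, the upper and lower bounds in

$$\big|D(u,v)-\tau|uv|\big|\le CL^{-a/4}(|uv|+L^a)\quad\text{on }V.$$

Together with (13) at the smaller dyadic scales, this proves the first part of (8) with $\alpha=a/4$.

(vi) *Counting.* By (9), a data point added at any location is long with probability $\pi_\ell+O(L^{-1/2})$. Here $\pi_\ell\ge c$ is the corresponding flat probability. Mecke's formula shows that $B(p,R)$ contains at least $ckR^d$ long vertices on average.

The counts in individual cells have second moments $O(k^2)$ and split into $O(\ell^d)$ classes of independent variables. Apply Hölder's inequality across the classes, and use $e^{-s}\le1-s+s^2/2$ for $s\ge0$. The total falls below half its mean with probability at most $e^{-cR^d/\ell^d}$. This completes (8).

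Finally, take the top scale and return to the original units. The same dependence bound shows that, for any Borel set $A$, the number of marked long vertices in $A$, divided by $n$, differs from $\pi_\ell\operatorname{vol}A$ by $O(n^{-1/2}+h^{1/2})$ in $L^2$. Also $h\le n^{-1/(2d)}$. Apply this to a partition of $\Omega$ whose mesh is a sufficiently small negative power of $n$. This gives the claims about $\Lambda$. Omitting the marks gives those about $V$. □

### 3.2. Choosing the Number of Available Landmarks

The output (1) is homogeneous of degree one in $D$. We therefore run the algorithm with $D/\tau$, which only rescales the embedding. Put

$$S=kmN/n.$$

**Theorem 5 (sufficiency).** *If $S\to\infty$, there are orthogonal matrices $Q$, determined by the data and landmarks, such that for $x$ uniform in $V$,*

$$|QY(x)-F(p(x),x)|=O_P\big((1/S+m/n)^\gamma\big),\qquad\gamma=\gamma(d)>0.$$

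*Proof.* Landmarks are covered by (6) and Theorem 4. For the other points we verify the hypotheses of Theorem 2. Put $r=(m/n)^{1/d}$. We use patch radius $\lambda r$, with $\lambda$ a large constant.

(i) *The size of $\beta$.* Fix $p\in\Omega$. If $k\le S^{1/3}$, then $(r/h)^d=\omega_dS/k^2\ge cS^{1/3}$. Choose $R=r\min\{(r/h)^{\alpha/2},r^{-1/2}\}$. By (8), except with probability $Ce^{-c\log^2S}$,

$$\beta\le C_\lambda\big((h/r)^{\alpha/2}+r^{1/2}\big).$$

If $k>S^{1/3}$, put $q=k^{-1/d}\log S$ and $R_*=hS^{1/\alpha}=N^{-1/d+o(1)}$. Except with probability $Ce^{-c\log^2S}$, (8) holds at radius $R_*$, and every ball of radius $qh$ centered in $B(p,2R_*)$ contains a data point.

On this event the unscaled graph distance between any data points $u,v\in B(p,R_*)$ is $(1+O(q^2))|uv|$, as in [15]. Indeed, if they are not adjacent, divide their segment in normal coordinates into equal pieces of length between $h/4$ and $h/2$. Move the division points to nearby data points. The first-order changes in length telescope, and curvature contributes a relative error $O(R_*^2)=o(q^2)$. The ambient distance gives the lower bound.

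In particular, all these data points belong to $V$. Comparison with (8) gives $\tau=1+O(q^2+1/S)=1+O(q^2)$. Thus $E_p(t)\le Cq^2t$ for $t\le R_*$, while (8) applies beyond $R_*$. Choosing $R=rk^{1/d}\log S\le R_*$ gives

$$\beta\le C_\lambda\big(k^{-1/d}\log^3S+S^{-1/2}\big).$$

In both cases $R\to0$, $R/\max(r,h)\to\infty$, and $\beta\le C_\lambda(1/S+m/n)^\gamma$.

Apply these estimates at one point of $\Omega$ in each cell of diameter at most $h$ that meets $\Omega$. They then hold, with adjusted constants, at every landmark of the cell. The events do not involve the marks. By Cauchy–Schwarz, the expected number of landmarks in failing cells is at most $Cne^{-c\log^2S}$.

(ii) *The radius of the patch.* In the first case, $\Omega\cap B(p,\lambda r/2)$ contains a ball of radius $\lambda r/8$ determined by the cell of $p$. By (8), this ball holds at least $cN\lambda^dr^d$ points of $V$, outside an exceptional event of the same kind. In the second case, every data point in $B(p,\lambda r/2)$ belongs to $V$.

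We now apply the Chernoff bound, to the marks in the first case and to the marked Poisson process in the second. The expected number of further landmarks having fewer than $m$ landmarks in $B(p,\lambda r/2)$ is at most $Cne^{-c\lambda^dm}$.

For each remaining landmark $p$, the patch lies in $B(p,\lambda r)$. Indeed, $E_p(R)=o(r)$, so $m$ landmarks are within graph distance $\lambda r/2+o(r)$, while leaving $B(p,\lambda r)$ costs at least $\lambda r-o(r)$.

(iii) *The width of the patch.* Let $j=\lfloor md/(d+1)\rfloor\ge\max(d,m/2)$. Suppose that the covariance has an eigenvalue below $(w\lambda r)^2$. By Chebyshev's inequality, $j+1$ patch points lie within $\sqrt{d+1}\,w\lambda r$ of a hyperplane in normal coordinates.

They therefore lie in one of $O(w^{-d})$ fixed slabs of width $O(w\lambda r)$. Only $O(w^{1-d})$ of these slabs contain $p$. The other marked points of $B(p,\lambda r)$ in a slab form a Poisson count with mean at most $C_\lambda mw$. For small $w$, the probability of this event is at most

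$$Cw^{-d}(C_\lambda w)^{j+1}+Cw^{1-d}(C_\lambda w)^j\le C_\lambda'w2^{-m/2}.$$

Since $|\Lambda|\asymp n$, Mecke's formula and a union bound show that one of the $m$ candidate anchors fails (i), (ii), or (iii) with probability at most

$$Cm\big(e^{-c\log^2S}+e^{-c\lambda^dm}+C_\lambda'w2^{-m/2}\big)+o(1).$$

As $m\le CS$, this is arbitrarily small for large $N$ if we first choose $\lambda$ large and then $w$ small.

(iv) *Regularity of $(p(x),x)$.* It suffices to treat subsequences on which $m$ is constant or tends to infinity. If $m$ is constant, the joint law of each candidate and $x$ converges to $\nu\otimes\mathrm{vol}$. This measure gives full mass to the open set of regular pairs.

If $m\to\infty$, the candidates become dense in $\Omega$. Since $E_\infty\to0$, we have $|xp(x)|-\operatorname{dist}(x,\Omega)\to0$ in probability. For $x$ outside the cut locus of $x_0$, the nearest point of $\Omega$ is unique. It lies on the minimizing geodesic from $x_0$ to $x$ and forms a regular pair with $x$.

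In either case, $(p(x),x)$ lies in a fixed compact set of regular pairs with probability arbitrarily close to one. Theorem 2 now applies, with $\eta=O_P(n^{-c(d)})$. □

**Theorem 6 (necessity).** *If $S$ is bounded, there is $\epsilon>0$ such that, with probability tending to one, every affine map $A$ satisfies*

$$|AY(x)-F(p(x),x)|>\epsilon$$

*for at least $\epsilon|V|$ points $x\in V$.*

*Proof.* Here $k$ and $m$ are bounded, and $n\ge cN$.

(i) Call a landmark $p$ *trapped* if three conditions hold:

- exactly $m$ data points lie within ambient distance $h/10$ of $p$, and all are landmarks;
- these points, which form its patch, have exactly one outside neighbor $v$;
- the $d$th eigenvalue of $B_m$ is at least $c_0h^2$.

For small $c_0$, a positive fraction of the landmarks in any fixed open subset of $\Omega$ is trapped. To see this, consider the flat model with $h=1$ and a marked point at the origin. By supercriticality, for some $s>0$, with positive probability the process outside $B(0,10)$ has an infinite component meeting $B(0,11-s)$.

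Independently, require the process inside $B(0,10)$ to consist of one point close to each of the following sites, and no others:

- $m-1$ distinct sites in $B(0,1/100)$ spanning $\mathbb R^d$, these points being marked;
- the sites $\frac34je_1$, $1\le j\le13$;
- a sufficiently fine net just inside the sphere of radius 10.

This has probability bounded below. It makes the origin trapped and joins it to infinity. The coupling (9) and the variance estimate in step (vi) of Theorem 4 give the claimed fraction.

(ii) Let $p$ be trapped and put $b_i=D(v,y_i)=O(h)$. Every path leaving the patch passes through $v$. Hence, for all $z\in V$,

$$D(z,y_i)^2=D(z,v)^2+2D(z,v)b_i+O(h^2).$$

For $z$ in the patch this holds because all terms are $O(h^2)$. Substitute in (7) and (1), using $\|W\|=O(1/h)$. Uniformly over nonlandmarks anchored at a trapped $p$,

$$QY(x)=\Phi(p)+D(x,v)\,|W^Tb|^2G(p)+o_P(1),\qquad G(p)=\int|pz|\Psi(z)\,d\nu(z).$$

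Thus all these points collapse onto the segment $\Phi(p)+[0,C]G(p)$.

(iii) Since $\Phi$ is nonconstant, there are an interior point $p_0$ of $\Omega$ and a vector $\zeta$ with $2\rho<|\zeta|<\operatorname{inj}M$ and $d\Phi_{p_0}\zeta\ne0$. Changing the sign of $\zeta$ if necessary, we have $d\Phi_{p_0}\zeta\notin[0,C]G(p_0)$.

By continuity, $F(p,x)$ stays at distance at least $c$ from $\Phi(p)+[0,C]G(p)$ for $p$ near $p_0$ and $x$ near $\exp_{p_0}\zeta\notin\Omega$. Each such $x$ independently draws all its candidates among trapped landmarks near $p_0$ with probability bounded below. So a positive fraction of $V$ has $QY(x)$ bounded and $|QY(x)-F(p(x),x)|\ge c/2$.

(iv) The coordinates of $\Phi$ are nonzero, orthogonal, and of mean zero. Hence there are $d+1$ small balls in $\Omega$ such that any choice of one point from each is mapped to a uniformly nondegenerate simplex. The landmarks in each ball make up a positive fraction of $V$.

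Suppose that $A$ has error at most $\epsilon$ outside a fraction $\epsilon$ of $V$. For small $\epsilon$, it is accurate at a landmark in each ball. By (6), $AQ^{-1}$ is then within $C\epsilon+o_P(1)$ of the identity on bounded sets. This contradicts (iii). □

Theorem 6 applies along subsequences. Thus, up to a similarity, the output approaches $F$ on all but a vanishing fraction of $V$ **if and only if $kmN/n\to\infty$**.

## 4. Loop Case

For growing $m$, the randomness of the anchor disappears.

**Theorem 7 (unwrapping).** *Let $m\to\infty$. For $x$ outside the cut locus of $x_0$, let $\sigma$ be the unit-speed minimizing geodesic from $x_0$ to $x$. Put $Y_\infty(x)=\Phi(x)$ on $\Omega$, and otherwise*

$$Y_\infty(x)=\Phi(\sigma(\rho))+(|x_0x|-\rho)(\Phi\circ\sigma)'(\rho).$$

*Then $QY(x)-Y_\infty(x)\to0$ in probability for $x$ uniform in $V$.*

*If $\Omega$ is flat, then (2) holds and $Y_\infty=\log_{x_0}$ in a suitable orthonormal frame. For any $M$, (2) holds when $\rho$ is small, and $Y_\infty=\log_{x_0}+O(\rho^2)$ uniformly.*

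*Proof.* Since $S\ge km\to\infty$, Theorem 5 applies. Step (iv) of its proof shows that the anchor approaches the point of $\Omega$ nearest to $x$. Continuity of $F$ gives the first claim.

On a flat ball, the doubly centered kernel is $\langle\log_{x_0}y,\log_{x_0}z\rangle$. It has $d$ equal positive eigenvalues and no other nonzero ones. Hence $\Phi=\log_{x_0}$, which gives the second claim.

In general, rescale $\Omega$ to the unit ball in normal coordinates. The squared distance differs from the flat one by $O(\rho^2)$ in $C^1$, and the density by $O(\rho^2)$. So (2) persists. The perturbation argument of Theorem 2, together with (3), gives $\rho^{-1}\Phi(\exp_{x_0}\rho\xi)=\xi+O(\rho^2)$ in $C^1$. Substitute this in the formula for $Y_\infty$. □

EL-Isomap therefore cuts $M$ along the cut locus of the center. A flat torus is mapped to a Voronoi cell of its lattice. A sphere is mapped to its azimuthal equidistant projection, up to $O(\rho^2)$. This gives a mechanism for the unwrapping observed experimentally in [3].

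## 5. Discussion

The failure in Theorem 6 differs from the degeneracy proposed in [3]. Trapped patches are well conditioned. They fail because every shortest path enters them through one vertex, which erases the direction of $x$.

The threshold shows three ways to avoid this. One may increase $k$, increase $m$, or thin the landmarks, and in each case arbitrarily slow growth of $S$ suffices. At fixed $k$ and $m$, using fewer landmarks can therefore turn an inconsistent method into a consistent one.

Our model differs from the implementation in [3] in three respects. It uses a radius graph instead of a nearest-neighbor graph. It fixes the central ball in advance instead of estimating a circumcenter. It also grows the patch by path length instead of by layers of neighbors. Manifolds with boundary, including the concave examples of [3], are not covered. The convergence concerns typical points, and the exponent $\gamma$ has not been optimized.

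## 6. Conclusion

Errors in shortest-path distances cancel across a patch of landmarks, so EL-Isomap works with patches far smaller than general perturbation theory allows. In the sparse sampling model, its consistency is decided by the single quantity $kmN/n$. When $m$ grows, the limit is the logarithm map at the center of the landmark region, up to a curvature correction of order $\rho^2$.

## References

[1] J. B. Tenenbaum, V. de Silva, and J. C. Langford, "A global geometric framework for nonlinear dimensionality reduction," *Science*, vol. 290, pp. 2319–2323, 2000.

[2] V. de Silva and J. B. Tenenbaum, "Sparse multidimensional scaling using landmark points," Tech. Rep., Stanford University, 2004.

[3] D. Liang, C. Qiao, and Z. Xu, "Enhancing both efficiency and representational capability of Isomap by extensive landmark selection," *Mathematical Problems in Engineering*, Article ID 241436, 2015.

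[4] E. Arias-Castro, A. Javanmard, and B. Pelletier, "Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning," *Journal of Machine Learning Research*, vol. 21, 2020.

[5] A. Brun, C.-F. Westin, M. Herberthson, and H. Knutsson, "Fast manifold learning based on Riemannian normal coordinates," in *Scandinavian Conference on Image Analysis*, pp. 920–929, 2005.

[6] L. R. de Lima and D. Valesin, "Speed of convergence and moderate deviations of FPP on random geometric graphs," arXiv:2411.02046, 2024.

[7] K. Dubin, C. Gorski, and M. Michelen, "The geometry of the giant component of random geometric graphs," arXiv:2606.01627, 2026.

[8] M. Damron and J. Hanson, "Busemann functions and infinite geodesics in two-dimensional first-passage percolation," *Communications in Mathematical Physics*, vol. 325, pp. 917–963, 2014.

[9] C. M. Newman, "A surface view of first-passage percolation," in *Proceedings of the International Congress of Mathematicians (Zürich, 1994)*, pp. 1017–1023, 1995.

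[10] C. D. Howard and C. M. Newman, "Geodesics and spanning trees for Euclidean first-passage percolation," *Annals of Probability*, vol. 29, pp. 577–623, 2001.

[11] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM Journal on Numerical Analysis*, vol. 7, pp. 1–46, 1970.

[12] M. Penrose, *Random Geometric Graphs*, Oxford University Press, 2003.

[13] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, vol. 81, pp. 73–205, 1995.

[14] O. Garet and R. Marchand, "Moderate deviations for the chemical distance in Bernoulli percolation," *ALEA*, vol. 7, pp. 171–191, 2010.

[15] E. Arias-Castro and T. Le Gouic, "Unconstrained and curvature-constrained shortest-path distances and their approximation," *Discrete & Computational Geometry*, vol. 62, pp. 1–28, 2019.
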